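# Compactly epi-Lipschitzian Convex Sets without Closedness: a Dini Threshold and the Failure of Schwartz's Theorem in F-spaces

Claude

*Autonomous unpublished manuscript*

Borwein, Lucet and Mordukhovich proved that a closed convex compactly epi-Lipschitzian (CEL) set has nonempty interior in a closed affine subspace of finite codimension. We study how far closedness can be relaxed in an infinite dimensional Banach space. The theorem holds for $G_\delta$ convex sets, but every such space contains a dense $F_\sigma$ linear subspace that is CEL and has codimension continuum. For hulls of bounded sets formed by convex series with weights satisfying $\sum\varphi(t_i)<\infty$, where $\varphi$ is a concave modulus, the theorem holds if and only if $\int_0^1\varphi(t)\,dt/t<\infty$.

The same condition decides whether L. Schwartz's theorem on compact perturbations of surjections holds for operators from the Orlicz space $\ell_\varphi$ onto a separable infinite dimensional Banach space. In particular, Schwartz's theorem fails for F-spaces. We give applications to projections of closed convex sets and to convex duality.

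*Keywords:* Compactly epi-Lipschitzian set, convex series, compact perturbation, F-space

## 1. Introduction

Compactly epi-Lipschitzian (CEL) sets are due to Borwein and Strójwas [3]. They supply the compactness needed for nonsmooth calculus in infinite dimensions; see [11]. Borwein, Lucet and Mordukhovich [2] showed that a convex set $C$ is CEL exactly when $C+K$ has nonempty interior for some compact convex set $K$. When $C$ is also closed, they deduced that its affine hull is closed and of finite codimension, and that $C$ has nonempty interior in that hull. The step from compactness to finite dimension uses closedness to sum a geometric series.

Convex hulls, projections and epigraphs of value functions need not be closed. For theorems of open mapping type there are several established substitutes for closedness. These include the CS-closed sets of Jameson [6], the ideally convex sets of Lifshits [9], and their projections along Fréchet spaces [1, 18]. Fremlin and Talagrand [5] showed that convex $G_\delta$ sets in Fréchet spaces are CS-closed. All these classes allow geometric series to be summed. The open mapping theorem itself needs much less, since its series may be made to converge as fast as one wishes. For this reason it holds in all F-spaces, that is, in all complete metrizable topological vector spaces.

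The same issue arises in the linear counterpart of the result of [2]. This is the theorem of L. Schwartz [12]: a compact perturbation of a surjection between Fréchet spaces has closed range of finite codimension (see [15] for a short proof). Neighboring parts of perturbation theory do not need local convexity. Williamson [17] extended the Riesz theory to general topological vector spaces, and Vladimirskii [16] treated compact perturbations of upper semi-Fredholm operators in that setting. We know of no earlier counterexample to Schwartz's theorem in F-spaces, and of no earlier Borel convex CEL set of infinite codimension.

Our aim is to construct both and to find the exact point at which they appear. In Section 2 we consider a scale of hulls between the convex hull and the closed convex hull, indexed by a concave function $\varphi$. Theorem 2.5 shows that the result of [2] holds for these hulls exactly when $\sum_n\varphi(2^{-n})<\infty$. Thus the geometric series cannot be avoided. When the sum diverges, *every* surjection from $\ell_\varphi$ onto an infinite dimensional Banach space has arbitrarily small compact perturbations with range of infinite codimension.

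Section 3 locates the limit of the result of [2] in the Borel hierarchy. Section 4 treats projections of closed convex sets along an F-space. Among the spaces $\ell_\varphi$ the exact condition there is local boundedness. Section 5 applies this to convex duality. The positive statements in Sections 3–5 adapt known arguments, and the main contribution of those sections is the matching examples. The volume estimate in our construction is of a kind familiar from $n$-term approximation; see Temlyakov [13].

## 2. A Dini Threshold for Compactly epi-Lipschitzian Hulls

### 2.1. Statements and comments

All spaces are real, and operators are linear and continuous. Throughout, $X$ is a Banach space with closed unit ball $B$. Codimension is algebraic, and $\mathfrak c$ is the cardinality of the continuum. An operator on an F-space is *compact* if it maps some neighborhood of $0$ into a compact set. We refer to [7] for basic facts on F-spaces.

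**Definition 2.1.** Let $C\subset X$ be a nonempty convex set.

(i) $C$ is *CEL* if $C+K$ has nonempty interior for some compact convex set $K$.

(ii) $C$ has *property* (F) if $\operatorname{aff}C$ is closed and of finite codimension, and $C$ has nonempty interior in $\operatorname{aff}C$.

By [2, Proposition 2.10], part (i) agrees with the original definition for all convex sets, closed or not. A convex set containing a CEL convex set is CEL. Property (F) implies CEL: take for $K$ the unit ball of a finite dimensional complement. We shall use the following converse.

**Theorem 2.2** ([2, Theorem 2.5]). *Every closed convex CEL set has property* (F).

**Definition 2.3.** A *modulus* is a continuous nondecreasing concave function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ and $\varphi(1)=1$. It is a *Dini modulus* if $\int_0^1\varphi(t)\,dt/t<\infty$. For a nonempty bounded set $A\subset X$, put
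$$\operatorname{co}_\varphi A:=\Big\{\sum_{i=1}^\infty t_ia_i:\ a_i\in A,\ t_i\ge0,\ \sum t_i=1,\ \sum\varphi(t_i)<\infty\Big\}.$$

This set is convex and lies between $\operatorname{co}A$ and $\overline{\operatorname{co}}\,A$. Every modulus is subadditive and satisfies
$$\varphi(st)\le\max(1,s)\,\varphi(t)\quad(s,t\ge0),\qquad \varphi(t)\ge t\quad(0\le t\le1).\tag{2.1}$$
Splitting the integral at the points $q^n$ shows that, for each $q\in(0,1)$,
$$\varphi\text{ is a Dini modulus}\iff\sum_{n\ge1}\varphi(q^n)<\infty.\tag{2.2}$$

We write $\ell_\varphi$ for the F-space of sequences $t$ with $|t|_\varphi:=\sum\varphi(|t_i|)<\infty$, and $(e_i)$ for its unit vectors.

**Example 2.4.** The powers $t^p$, $0<p\le1$, are Dini moduli. For $\alpha>0$ put
$$\varphi_\alpha(t):=\Big(1+\frac{\log(1/t)}{\alpha+1}\Big)^{-\alpha}\quad(0<t\le1),\qquad \varphi_\alpha(t):=1\quad(t\ge1).$$
Differentiation shows that $\varphi_\alpha$ is a modulus. It is a Dini modulus exactly when $\alpha>1$.

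**Theorem 2.5.** *Let $X$ be an infinite dimensional Banach space and $\varphi$ a modulus. Then conditions* (i)–(iii) *are equivalent.*

(i) *$\varphi$ is a Dini modulus.*

(ii) *Whenever $A\subset X$ is bounded and $\operatorname{co}_\varphi A$ is CEL, the set $\operatorname{co}_\varphi A$ has property* (F).

(iii) *Whenever $A\subset X$ is closed and bounded and $\operatorname{co}A$ is CEL, the span of $\operatorname{co}_\varphi A$ has finite codimension.*

*For separable $X$, two further conditions may be added to the list.*

(iv) *If $T:\ell_\varphi\to X$ is surjective and $S:\ell_\varphi\to X$ is compact, then $T+S$ has closed range of finite codimension.*

(v) *There is an operator $T:\ell_\varphi\to X$ such that $T+S$ has range of finite codimension for every compact $S:\ell_\varphi\to X$.*

The necessity of (i) comes from the following construction.

**Theorem 2.6.** *Let $X$ be an infinite dimensional Banach space, let $\varphi$ be a modulus that is not a Dini modulus, and let $0<\varepsilon<1$. There are a closed set $G\subset X$, a compact symmetric convex set $K\subset\varepsilon B$ and a linear subspace $Y\subset X$ such that:*

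(a) *$G+K=X$;*

(b) *$\sum t_ig_i\in Y$ for every $t\in\ell_\varphi$ and every bounded sequence $(g_i)$ in $G$;*

(c) *$Y$ is a dense $F_\sigma$ set and has codimension $\mathfrak c$.*

**Remark 2.7.** The kernel $H$ of a discontinuous linear functional $f$ on $X$ is already CEL. Indeed, choose $x_n\to0$ with $f(x_n)=n$ and put $K=\overline{\operatorname{co}}\{\pm x_n\}$. Then $f(K)=\mathbb R$, so $H+K=X$. The first item of [2, Remark 2.7] asserts the opposite, but its argument tests only a segment. Such a hyperplane is not Borel and still has finite codimension.

**Remark 2.8.** A simple model for Theorem 2.6 is $G_0=\{x\in\ell_2:2^nx_n\in\mathbb Z\text{ for all }n\}$. Rounding coordinates gives $G_0+\prod_n[-2^{-n},2^{-n}]=\ell_2$. Yet $\operatorname{span}G_0\ne\ell_2$, because the coordinates of a vector in this span lie in a finite dimensional $\mathbb Q$-subspace of $\mathbb R$. To reach the exact threshold we shall round in finite dimensional quotients, choosing each dimension after the precision has been fixed.

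### 2.2. Proof of the main theorem: reduction to two results

We derive Theorem 2.5 from Theorem 2.6 and from Proposition 2.10 below.

Put $V=\{t:|t|_\varphi<1\}$. By (2.1), $V$ lies in the unit ball of $\ell_1$. The set $\{e_i\}$ is bounded in $\ell_\varphi$ and has dense span. Hence the operators $\ell_\varphi\to X$ are exactly the maps $t\mapsto\sum t_ix_i$ with $(x_i)$ bounded. Such an operator is compact exactly when $\{x_i\}$ is relatively compact.

*Proof of Theorem 2.5.* The implication (i)⇒(ii) is Proposition 2.10, and (ii)⇒(iii) follows from $\operatorname{co}A\subset\operatorname{co}_\varphi A$.

(iii)⇒(i). Suppose (i) fails, and take $G,K,Y$ from Theorem 2.6. The set $A=G\cap2B$ is closed and bounded, and $B\subset A+K$. Thus $\operatorname{co}A$ is CEL, whereas $\operatorname{co}_\varphi A\subset Y$.

(ii)⇒(iv). Put
$$U=T+S,\qquad C=\operatorname{co}_\varphi\big(\{0\}\cup\{\pm Ue_i:i\ge1\}\big),\qquad K=\overline{\operatorname{co}}\{\pm Se_i:i\ge1\}.$$
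Then $K$ is compact and $T(V)\subset C+K$. By the open mapping theorem $C$ is CEL, so it has property (F). We have $U(V)\subset C$. Collecting repeated terms and using subadditivity of $\varphi$ gives $C\subset U(\ell_\varphi)$. Therefore $U(\ell_\varphi)=\operatorname{aff}C$, which proves (iv).

(iv)⇒(v). It suffices to find one surjection. Let $(x_i)$ be dense in $B$ and put $Te_i=x_i$. Fix positive numbers $\lambda_j$ with $\lambda_1=1$ and $\sum\varphi(\lambda_j)<\infty$. Given $x\in B$, choose distinct indices $i_1,i_2,\dots$ successively so that
$$\Big\|x-\sum_{j\le n}\lambda_jx_{i_j}\Big\|\le\lambda_{n+1}\quad\text{for all }n.$$
Then $x=T(\sum_j\lambda_je_{i_j})$.

(v)⇒(i). Suppose (i) fails, and let $T:\ell_\varphi\to X$ be any operator. By Theorem 2.6, write $Te_i=g_i+k_i$ with $g_i\in G$ and $k_i\in K$. Define
$$St:=-\sum t_ik_i.\tag{2.3}$$
Then $S(V)\subset K\subset\varepsilon B$, so $S$ is compact and as small as we wish. The sequence $(g_i)$ is bounded, so the range of $T+S$ lies in $Y$. □

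### 2.3. Proof of the main theorem: sufficiency of the Dini condition

Let $C$ be convex and CEL. By Theorem 2.2, $\overline C$ has property (F), and $C$ meets the relative interior of $\overline C$. After a translation we may therefore assume that
$$0\in C,\qquad M:=\operatorname{span}\overline C\text{ is closed of finite codimension},\qquad 0\in\operatorname{int}_M\overline C.\tag{2.4}$$
To prove (F) for $C$, it then suffices to show that $C$ is a neighborhood of $0$ in $M$. The next lemma adapts the iteration in [2, Lemma 2.11].

**Lemma 2.9.** *Assume* (2.4). *Suppose that a set $A'\subset C$, a finite set $F\subset X$ and a number $r>0$ satisfy*
$$rB\subset A'+F+\tfrac r4B.\tag{2.5}$$
*Then there are $m\in\mathbb N$ and a finite set $F_0\subset C$ such that every $x\in M\cap\frac r2B$ has the form*
$$x=\sum_{n\ge1}2^{-n}a_n+mc,\qquad a_n\in A',\quad c\in\operatorname{co}F_0.\tag{2.6}$$

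*Proof.* Write $X=M\oplus E$ with $E$ finite dimensional. The sets $mC+E$ increase with $m$, and their union is dense by (2.4). Hence there are $m$, a finite set $F_0\subset C$ and a finite set $F'\subset mF_0+E$ with $F\subset F'+\frac r4B$. It follows that $rB\subset A'+F'+\frac r2B$.

Starting with $x_0=2x$, write successively
$$x_{n-1}=a_n+f_n+\tfrac12x_n,\qquad a_n\in A',\quad f_n\in F',\quad x_n\in rB.$$
The sequence $(a_n)$ is bounded, and $x=\sum2^{-n}a_n+\sum2^{-n}f_n$. The last sum lies in $\operatorname{co}F'$, so it equals $mc+e$ with $c\in\operatorname{co}F_0$ and $e\in E$. Since $x$, $c$ and $\sum2^{-n}a_n$ belong to $M$, we have $e=0$. □

**Proposition 2.10.** *If $\varphi$ is a Dini modulus, $A$ is bounded and $C=\operatorname{co}_\varphi A$ is CEL, then $C$ has property* (F).

*Proof.* Translate $A$ so that (2.4) holds, and let $K$ be compact with $\operatorname{int}(C+K)\neq\emptyset$. We shall find $A'\subset C$ that satisfies (2.5) and
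$$\sum2^{-n}a_n\in C\quad\text{for every sequence }(a_n)\text{ in }A'.\tag{2.7}$$
Lemma 2.9 then gives $M\cap\frac r2B\subset C+mC=(1+m)C$, as required.

*Case 1: $\varphi(t)/t$ is bounded.* The condition $\sum\varphi(t_i)<\infty$ is then automatic, so $A'=C$ satisfies (2.7). Covering $K$ by finitely many small balls gives (2.5).

*Case 2: $\varphi(t)/t$ is unbounded.* By concavity, $\varphi(t)/t\to\infty$ as $t\downarrow0$. Let $C_j$ consist of the points of $C$ having a representation with $\sum\varphi(t_i)\le j$. By Baire's theorem, some $\overline{C_j+K}$ contains a closed ball of radius $r>0$. Hence $rB\subset C_j+F+\frac r8B$ for a finite set $F$.

Choose $\eta>0$ with $\eta j\operatorname{diam}A\le r/8$. Then choose $\tau>0$ with $t\le\eta\varphi(t)$ on $[0,\tau]$. In a representation with $\sum\varphi(t_i)\le j$, at most $1/\tau$ weights exceed $\tau$, and the others have sum at most $\eta j$. Moving all the small weights to one point of $A$ changes the sum of the series by at most $r/8$.

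Thus $C_j\subset A'+\frac r8B$, where $A'$ is the set of convex combinations of at most $k=\lfloor1/\tau\rfloor+1$ points of $A$. This gives (2.5). A series as in (2.7) expands into a convex series over $A$ whose weights satisfy
$$\sum\varphi(t_i)\le k\sum_n\varphi(2^{-n})<\infty.$$
So (2.7) holds as well. □

### 2.4. Proof of the main theorem: the construction

Let $D$ be a finite spanning subset of a finite dimensional normed space $W$. Define
$$\rho_D(y):=\inf\Big\{\sum_{i=1}^k\varphi(|t_i|):\ k\in\mathbb N,\ v_i\in D,\ y=\sum_{i=1}^kt_iv_i\Big\}.$$
This function is finite, even and subadditive. Expanding in a basis chosen from $D$ shows that it is continuous at $0$, and hence everywhere. By (2.1),
$$\min(1,|s|)\,\rho_D(y)\le\rho_D(sy)\le\max(1,|s|)\,\rho_D(y)\qquad(s\in\mathbb R).\tag{2.8}$$

In the next lemma it is essential that $q$ does not depend on the dimension.

**Lemma 2.11.** *Let $\dim W=2N$ and $R\ge1$. Suppose that $D\subset RB_W$ spans $W$ and has at most $R^{2N}$ elements. Then some $y\in B_W$ satisfies*
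$$\rho_D(y)\ge\sum_{n=1}^N\varphi(q^n),\qquad\text{where } q:=\frac1{100R^3}.$$

*Proof. Step 1: a point far from all short linear combinations.* Normalize volume so that $B_W$ has volume $1$. Let $L$ be a subspace of dimension at most $N$, and let $0<\eta\le1$. The set $L\cap2B_W$ has an $\eta$-net with at most $(1+4/\eta)^N\le(5/\eta)^N$ points. Consequently
$$\operatorname{vol}\{y\in B_W:\operatorname{dist}(y,L)\le\eta\}\le(5/\eta)^N(2\eta)^{2N}=(20\eta)^N.$$

Put $p=1/(50R^2)$. For each $n\le N$, apply this estimate with $\eta=p^n$ to the spans of all $n$-tuples from $D$. The total volume of the resulting sets is at most
$$\sum_{n=1}^NR^{2Nn}(20p^n)^N=\sum_{n=1}^N(20\cdot50^{-n})^N\le\frac{20}{49}<1.$$
So there is $y\in B_W$ with
$$\operatorname{dist}\big(y,\operatorname{span}\{v_1,\dots,v_n\}\big)>p^n\qquad(1\le n\le N,\ v_i\in D).\tag{2.9}$$

*Step 2: the cost of representing $y$.* Suppose $y=\sum_{i=1}^k\pm t_iv_i$ with $v_i\in D$ and $t_1\ge\dots\ge t_k>0$. By (2.9) we have $k>N$. Since $q=p/(2R)$, we also have
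$$\sum_{i\ge n}t_i\ge\frac{p^n}{R}\ge2q^n\qquad(1\le n\le N).$$
Put $s_i=q^i$ for $i\le N$ and $s_i=0$ for $N<i\le k$. Then $\sum_{i\ge n}(t_i-s_i)\ge0$ for every $n\le k$.

We finish with the usual majorization argument (see [10]). Let $d_i$ be the right derivative of $\varphi$ at $t_i$, and put $d_0=0$. Then $0=d_0\le d_1\le\dots\le d_k<\infty$. Concavity and summation by parts give
$$\sum_{i=1}^k\big(\varphi(t_i)-\varphi(s_i)\big)\ge\sum_{i=1}^kd_i(t_i-s_i)=\sum_{n=1}^k(d_n-d_{n-1})\sum_{i\ge n}(t_i-s_i)\ge0.$$
Taking the infimum over all representations proves the lemma. □

*Proof of Theorem 2.6.* Put $\varepsilon_m=2^{-m}\varepsilon$.

*Step 1: a sequence of quotients.* We construct numbers $c_m\in(0,1]$, quotient maps $Q_m:X\to W_m$ onto finite dimensional spaces, and symmetric polytopes $P_m\subset B$ such that
$$Q_m(P_m)\supset c_mB_{W_m},\qquad Q_l(P_m)=\{0\}\quad(l\ne m).\tag{2.10}$$

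Suppose these objects have been chosen for all indices below $m$. Put $H=\bigcap_{l<m}\ker Q_l$, with $H=X$ if $m=1$. Choose a finite dimensional subspace $E$ that contains $P_1,\dots,P_{m-1}$ and satisfies $H+E=X$. By the open mapping theorem, the image of $B\cap H$ in $X/E$ contains $3c_mB_{X/E}$ for some $c_m\in(0,1]$. Set
$$\delta_m:=\varepsilon_mc_m,\qquad R_m:=1+\frac{4m}{\delta_m},\qquad q_m:=\frac1{100R_m^3}.$$
Since $\varphi$ is not a Dini modulus, (2.2) allows us to choose $N_m$ with
$$\delta_m\sum_{n=1}^{N_m}\varphi(q_m^n)\ge m.\tag{2.11}$$

Let $Q_m:X\to W_m$ be the quotient map by any closed subspace of codimension $2N_m$ containing $E$. Then $Q_m(B\cap H)\supset2c_mB_{W_m}$. Choose a polytope between $c_mB_{W_m}$ and $2c_mB_{W_m}$, lift its vertices to $B\cap H$, and let $P_m$ be the symmetric convex hull of the lifts. This gives (2.10).

*Step 2: rounding.* Let $\Gamma_m$ be a maximal subset of $W_m$ with mutual distances at least $\delta_m$. It is closed, and $\Gamma_m+\delta_mB_{W_m}=W_m$. Define
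$$G:=\{x\in X:Q_mx\in\Gamma_m\text{ for all }m\},\qquad K:=\Big\{\sum_mk_m:\ k_m\in\varepsilon_mP_m\Big\}.$$
The set $G$ is closed. The set $K$ is symmetric, convex and contained in $\varepsilon B$. It is compact, being a continuous image of $\prod_mP_m$.

Given $x\in X$, use (2.10) to choose $k_m\in\varepsilon_mP_m$ with $Q_m(x-k_m)\in\Gamma_m$. The point $k=\sum k_m$ satisfies $Q_mk=Q_mk_m$ for every $m$. Hence $x-k\in G$, which proves (a).

*Step 3: the subspace.* Put $D_m=\Gamma_m\cap2mB_{W_m}$. Every point of $B_{W_m}$ is within $\delta_m\le1/2$ of $D_m$, so $D_m$ spans $W_m$. Write $\rho_m=\rho_{D_m}$ and define
$$Y:=\Big\{x\in X:\ \sup_m\rho_m(Q_mx)<\infty\Big\}.$$
Subadditivity and (2.8) show that $Y$ is a linear subspace. It is an $F_\sigma$ set because each $\rho_m\circ Q_m$ is continuous.

Let $(g_i)$ be a bounded sequence in $G$, and let $t\in\ell_\varphi$. As soon as $2m\ge\sup_i\|g_i\|$, all the points $Q_mg_i$ belong to $D_m$. For these $m$, continuity of $\rho_m$ gives
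$$\rho_m\Big(Q_m\sum_it_ig_i\Big)\le|t|_\varphi.$$
This proves (b). In particular $G\subset Y$, so $Y+K=X$. Scaling gives $Y+sK=X$ for all $s>0$, and hence $Y$ is dense.

*Step 4: the codimension.* Comparing volumes shows that $D_m$ has at most $R_m^{2N_m}$ elements. Also $D_m\subset R_mB_{W_m}$. Let $y_m\in B_{W_m}$ be given by Lemma 2.11, and choose $x_m\in\varepsilon_mP_m$ with $Q_mx_m=\delta_my_m$. By (2.8) and (2.11),
$$\rho_m(Q_mx_m)\ge m.$$

Take a family of $\mathfrak c$ infinite subsets of $\mathbb N$ with pairwise finite intersections. For each member $I$, put $x_I=\sum_{m\in I}x_m$. Consider a finite combination $x=\sum_j\alpha_jx_{I_j}$ with distinct $I_j$ and $\alpha_1\ne0$. Infinitely many $m$ belong to $I_1$ and to no other $I_j$. For these $m$, (2.10) and (2.8) give
$$\rho_m(Q_mx)=\rho_m(\alpha_1Q_mx_m)\ge\min(1,|\alpha_1|)\,m.$$
Thus $x\notin Y$, and the vectors $x_I$ are linearly independent modulo $Y$.

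Finally, $X/Y$ is an image of the compact metric space $K$, so it has at most $\mathfrak c$ elements. This proves (c). □

## 3. Borel Classes and Support Points

For closed convex CEL sets, every boundary point is a support point [2, Section 3]. This fact and Theorem 2.2 stop holding at the same level of the Borel hierarchy.

**Theorem 3.1.** *Let $X$ be an infinite dimensional Banach space.*

(a) *Every convex CEL set $C\subset X$ of type $G_\delta$ has property* (F), *and every point of $C\cap\operatorname{bd}C$ is a support point.*

(b) *There is a bounded symmetric convex CEL set of type $F_\sigma$ in $X$ that has empty interior, has no support point, and spans a nonclosed subspace of codimension $\mathfrak c$.*

*Proof.* (a) Assume (2.4). We use a standard category argument; compare [5]. Let $x\in\operatorname{int}_M\overline C$, and let $O\subset\overline C$ be an open ball of $M$ centered at $x$. The sets $C\cap O$ and $(2x-C)\cap O$ are dense $G_\delta$ subsets of $O$, so they intersect. Hence $x$ is the midpoint of two points of $C$, and (F) follows.

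If $M=X$, the assertion on support points is the separation theorem for convex sets with interior. If $M\ne X$, any nonzero functional in $X^*$ that vanishes on $M$ supports $C$ at all its points.

(b) Apply Theorem 2.6 with $\varphi=\varphi_1$ and $\varepsilon=1/4$, and put $C=Y\cap\operatorname{int}B$. Then $\frac12B\subset C+K$ and $\operatorname{span}C=Y$. Since $C$ is a dense subset of the open ball, no nonzero functional in $X^*$ attains its supremum on $C$. □

## 4. Projections of Closed Convex Sets

We now consider convex sets obtained from closed ones by eliminating a variable.

**Definition 4.1.** Let $Z$ be an F-space.

(i) $Z$ is *admissible* if, for every Banach space $X$ and every closed convex set $D\subset X\times Z$, the projection of $D$ on $X$ has property (F) whenever it is CEL.

(ii) $Z$ is *exponentially galbed* (Turpin [14]) if for every neighborhood $O$ of $0$ there is a neighborhood $O'$ of $0$ with $\sum_{n=1}^N2^{-n}O'\subset O$ for all $N$.

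Fréchet spaces are exponentially galbed. So are locally bounded F-spaces, by the Aoki–Rolewicz theorem. This includes $L_p$ for $0<p\le\infty$. We write $L_0$ for the space of measurable functions on $[0,1]$ with convergence in measure.

**Theorem 4.2.**

(a) *Every exponentially galbed F-space is admissible.*

(b) *For a modulus $\varphi$, the space $\ell_\varphi$ is admissible if and only if it is locally bounded.*

(c) *$L_0$ is not admissible.*

*In the negative cases of* (b) *and* (c), *$X$ may be any separable infinite dimensional Banach space, and $D$ may be taken to be a closed linear subspace.*

The negative statements rest on the following lemma.

**Lemma 4.3.** *Let $X$ be separable and infinite dimensional, and let $\psi$ be a modulus that is not a Dini modulus. There are an operator $U:\ell_\psi\to X$ and a compact convex set $K$ such that $U(\ell_\psi)$ is dense, has infinite codimension, and satisfies $U(\ell_\psi)+K=X$.*

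*Proof.* Take the surjection $T$ of Subsection 2.2, for which $(Te_i)$ is dense in $B$. Define $S$ by (2.3) with $\varepsilon=1/2$, and put $U=T+S$. Its range lies in $Y$.

Every point of $B$ is within $3/4$ of some $Ue_i$, so the range is dense by Riesz's lemma. The set $U(\ell_\psi)+K$ contains the neighborhood $T(V)$ of $0$ and is invariant under translation by this dense range. It therefore equals $X$. □

*Proof of Theorem 4.2.* (a) Fix an F-norm $|\cdot|$ on $Z$ with $|sz|\le|z|$ for $|s|\le1$. Suppose the projection $C$ of $D$ is CEL. Translate $D$ so that $(0,0)\in D$ and (2.4) holds. Choose a compact symmetric convex set $K$ with $0\in\operatorname{int}(C+K)$. For $\eta>0$ put
$$C_\eta:=\{x:\ (x,z)\in D\text{ for some }z\text{ with }|z|<\eta\}.$$

*Step 1: each $\overline{C_\eta}$ is a neighborhood of $0$ in $M$.* Choose $\delta>0$ such that $|\sum_{n\le N}2^{-n}z_n|<\eta/2$ whenever all $|z_n|<\delta$. For each $c\in C$ we have $c/j\in C_\delta$ for large $j$. Hence $X=\bigcup_jj(C_\delta+K)$. Baire's theorem and the compactness of $K$ give (2.5) with $A'=C_\delta$.

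Take $m$ and $F_0$ from Lemma 2.9. Lift the points of $F_0$ to $D$, and let $\Delta\subset D$ be the convex hull of the lifts. Since $\Delta$ is compact, there is $\lambda\in(0,1/(1+m)]$ with $|\lambda mw|<\eta/2$ for all $(c,w)\in\Delta$.

Write $x\in M\cap\frac r2B$ as in (2.6). Since $D$ is convex and contains the origin, the partial sums $u_N=\sum_{n\le N}2^{-n}a_n$ belong to $C_{\eta/2}$. For the same reason, $\lambda u_N+\lambda mc\in C_\eta$. Letting $N\to\infty$ gives $\lambda x\in\overline{C_\eta}$.

*Step 2: removing the closure.* Choose $r_n\in(0,1]$ with $M\cap r_nB\subset\overline{C_{2^{-n}}}$. Given $x\in M$ with $\|x\|\le r_1/2$, choose successively $(c_n,z_n)\in D$ such that
$$|z_n|<2^{-n},\qquad\Big\|x-\sum_{i\le n}2^{-i}c_i\Big\|\le2^{-n-1}r_{n+1}.$$
The series $\sum2^{-n}(c_n,z_n)$ converges, and its sum lies in $D$. Hence $x\in C$, which proves (a).

For the negative statements, it suffices to embed $\ell_\psi$ isomorphically in $Z$ for some modulus $\psi$ that is not a Dini modulus. The image is complete and hence closed. With $U$ from Lemma 4.3, the set $D=\{(Ut,t):t\in\ell_\psi\}$ is then a closed subspace of $X\times Z$. Its projection is CEL and has infinite codimension.

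(b) One direction follows from (a). Suppose $\ell_\varphi$ is not locally bounded. Then no $s\in(0,1)$ satisfies $\varphi(st)\le\varphi(t)/2$ for all $t\in(0,1]$, since otherwise $V$ would be bounded.

Choose $s_k\in(0,1)$ with $2\varphi(s_k)\le2^{-k}$ and $\log(1/s_k)\ge2^k$. Then choose $\tau_k\in(0,1]$ with $\varphi(s_k\tau_k)>\varphi(\tau_k)/2$. We have $\varphi(\tau_k)<2^{-k}$, so there are integers $n_k$ with
$$2^{-k}\le n_k\varphi(\tau_k)\le2^{1-k}.$$
Let $u\in\ell_\varphi$ consist of successive blocks, the $k$th having $n_k$ coordinates equal to $\tau_k$. The function $\psi(\lambda)=|\lambda u|_\varphi/|u|_\varphi$ is a modulus. It is not a Dini modulus, because
$$\int_0^1|\lambda u|_\varphi\,\frac{d\lambda}{\lambda}\ge\sum_kn_k\varphi(s_k\tau_k)\log\frac1{s_k}\ge\sum_k\frac12=\infty.$$
Disjointly supported copies $u_i$ of $u$ satisfy $|\sum t_iu_i|_\varphi=|u|_\varphi\,|t|_\psi$. This is the required embedding.

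(c) We use the classical embedding of Orlicz spaces by independent random variables; compare [4]. Put $\psi=\varphi_1$, and note that $\psi(t)/\sqrt t$ is nonincreasing on $(0,\infty)$. Give $L_0$ the F-norm $|f|_0=\mathbb E\min(1,|f|)$. Let $\xi_i$ be independent symmetric random variables such that $1/|\xi_i|$ has distribution function $\psi$. For $a\in\mathbb R$,
$$\mathbb P(|a\xi_i|>1)=\psi(|a|),\qquad|a\xi_i|_0=\int_0^1\psi(|a|/s)\,ds\le2\psi(|a|).$$

Let $t$ be finitely supported. Lévy's inequality [8, Proposition 2.3] states that
$$\mathbb P\big(\max_i|t_i\xi_i|>1\big)\le2\,\mathbb P\Big(\Big|\sum t_i\xi_i\Big|>1\Big).$$
By independence, the left side is at least $1-e^{-|t|_\psi}$. Therefore
$$\tfrac12\big(1-e^{-|t|_\psi}\big)\le\Big|\sum t_i\xi_i\Big|_0\le2|t|_\psi,$$
and $e_i\mapsto\xi_i$ extends to an isomorphic embedding of $\ell_\psi$ in $L_0$. □

**Remark 4.4.** The thresholds in Theorems 2.5 and 4.2 are different. For every $\alpha>0$ and $s\in(0,1)$ we have $\varphi_\alpha(st)/\varphi_\alpha(t)\to1$ as $t\downarrow0$. The proof of (b) therefore shows that $\ell_{\varphi_\alpha}$ is never admissible, and so by (a) it is never exponentially galbed. Nevertheless, for $\alpha>1$, Schwartz's theorem holds for its surjections onto Banach spaces. We do not know whether every admissible F-space is exponentially galbed.

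## 5. An Application to Convex Duality

Let $Z$ be an F-space, and let $\Phi:X\times Z\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous. Consider the value function and the dual value
$$v(x):=\inf_{z\in Z}\Phi(x,z),\qquad d:=\sup_{\xi\in X^*}\ \inf_{x,z}\big[\Phi(x,z)-\langle\xi,x\rangle\big].$$
In the spirit of [2, Section 5], we impose a generalized Slater condition:

(S) $v(0)$ is finite, $\operatorname{epi}v$ is CEL, and $0$ belongs to the quasi-relative interior of $\operatorname{dom}v$.

The last requirement means that every $\xi\in X^*$ which is nonnegative on $\operatorname{dom}v$ vanishes there. We do not assume that $v$ is lower semicontinuous.

**Theorem 5.1.**

(a) *If $Z$ is admissible, for example if $Z=L_p$ with $0<p\le\infty$, then* (S) *implies that $d=v(0)$ and that the supremum defining $d$ is attained.*

(b) *If $Z=L_0$ and $X$ is separable and infinite dimensional, there is a lower semicontinuous convex $\Phi$ that satisfies* (S) *and has $v(0)=1$ and $d=0$.*

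*Proof.* (a) Let $C$ be the projection of $\operatorname{epi}\Phi$ on $X\times\mathbb R$. It contains $\operatorname{epi}v+(0,1)$, so it is CEL and has property (F). Its affine hull is $M\times\mathbb R$, where $M=\operatorname{span}\operatorname{dom}v$.

The point $(0,v(0))$ is not interior to $C$ in this hull. Separation gives a nonzero pair $(\xi,\beta)\in M^*\times\mathbb R$ such that
$$\beta\,(r-v(0))\ge\langle\xi,x\rangle\quad\text{for all }(x,r)\in C.$$
Necessarily $\beta\ge0$. Extend $\xi$ continuously to $X$. If $\beta=0$, then (S) forces $\xi$ to vanish on $M$, a contradiction. So we may take $\beta=1$. Then $\Phi(x,z)-\langle\xi,x\rangle\ge v(0)$ for all $(x,z)$. Since $d\le v(0)$ always holds, (a) follows.

(b) Put $\psi=\varphi_1$. Take $U$ and $K$ from Lemma 4.3, and choose $x_0\notin U(\ell_\psi)$. By the proof of Theorem 4.2(c), we may regard $\mathbb R\times\ell_\psi\cong\ell_\psi$ as a closed subspace of $L_0$. Define
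$$\Phi(x,z):=\begin{cases}s&\text{if }z=(s,t)\in[0,\infty)\times\ell_\psi\text{ and }x=Ut+(s-1)x_0,\\+\infty&\text{otherwise.}\end{cases}$$
This function is convex and lower semicontinuous. For $x=0$ the constraint forces $s=1$, so $v(0)=1$.

The function $v$ is nonnegative and vanishes on the dense set $U(\ell_\psi)-x_0$. In particular $\operatorname{dom}v$ is dense, so $0$ lies in its quasi-relative interior. Moreover,
$$\operatorname{epi}v+(K\times\{0\})=X\times[0,\infty),$$
so (S) holds. Finally, the infimum in the definition of $d$ equals $0$ for $\xi=0$ and $-\infty$ for $\xi\ne0$. Hence $d=0$. □
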